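# A Short Proof of Concentration of Measure for Block Diagonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random block diagonal matrix nearly preserves the norm of a fixed signal, with a probability that depends on how the signal is spread over the blocks. Park, Yap, Rozell, and Wakin quantified this for independent blocks with i.i.d. subgaussian entries, and for a single repeated block with i.i.d. Gaussian entries. We give a short, self-contained proof of both theorems, for all deviation levels and with their constants 256 and 16 lowered to 60 and 12. The proof rests on a pointwise bound for $e^{sw^2}$ by a series of hyperbolic cosines, whose expectation is controlled directly by the definition of a subgaussian variable. One calculation treats both tails, with no tail integration, Gaussian comparison, Stirling estimate, or symmetrization.

**Index Terms**

Concentration of measure, Block diagonal matrices, Subgaussian random variables, Compressive Sensing

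## I. Introduction

Many guarantees in dimensionality reduction and Compressive Sensing begin with the fact that a suitably normalized random matrix $\Phi$ satisfies $\|\Phi x\|_2^2\approx\|x\|_2^2$ with high probability for each fixed $x$. In distributed and streaming systems, each measurement sees only part of the signal. If $x\in\mathbb{R}^{NJ}$ consists of blocks $x_1,\dots,x_J\in\mathbb{R}^N$, and block $j$ is measured by an $M_j\times N$ matrix $\Phi_j$, the measurements are

$$
\begin{bmatrix}y_1\\ \vdots\\ y_J\end{bmatrix}
=\underbrace{\begin{bmatrix}\Phi_1&&\\&\ddots&\\&&\Phi_J\end{bmatrix}}_{\Phi}
\begin{bmatrix}x_1\\ \vdots\\ x_J\end{bmatrix}. \tag{1}
$$

Following Park, Yap, Rozell, and Wakin [1], we call $\Phi$ *Distinct Block Diagonal* (DBD) when its blocks are independent and *Repeated Block Diagonal* (RBD) when they coincide. The main results of [1] are concentration inequalities for subgaussian DBD matrices and for Gaussian RBD matrices.

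The work in proving such inequalities lies in passing from a subgaussian measurement $w$ to its square. The hypothesis controls $\mathbf{E}e^{\theta w}$, whereas the conclusion requires control of $\mathbf{E}e^{sw^2}$ for both signs of $s$, with the exact first-order term $s\,\mathbf{E}w^2$. We make this passage with the inequality

$$
e^{sw^2}\le 1+sw^2+\sum_{k\ge2}|s|^k\cosh\big(\sqrt{2k}\,w\big),\qquad s,w\in\mathbb{R}. \tag{2}
$$

The right side retains the first-order term, and every later term involves only exponentials that are linear in $w$. For a normalized subgaussian variable, the expectation of the sum is therefore bounded by a geometric series.

In Section II we fix definitions and review the existing proofs. In Section III we state the two theorems and compare our argument with the earlier ones. The appendices contain the complete proofs, which invoke no result from [1] and no concentration inequality other than Markov's.

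## II. Background and Related Work

### A. Subgaussian Random Variables

**Definition II.1.** [3] *A random variable $w$ is* subgaussian *if, for some $a\ge0$,*

$$
\mathbf{E}e^{\theta w}\le e^{a^2\theta^2/2}\quad\text{for all }\theta\in\mathbb{R}.
$$

*The least such $a$ is its* Gaussian standard $\tau(w)$.

Such a variable has mean zero, since Jensen's inequality gives $\theta\,\mathbf{E}w\le a^2\theta^2/2$ for every $\theta$. As in [1], we allow $\tau^2(w)$ to exceed the variance by a factor $c\ge1$. Centered Gaussian variables have $c=1$.

### B. Existing Proofs of Concentration

The proof in [1] bounds the tail of each measurement and then quotes a deviation theorem for sums of Banach space valued variables [2]. The usual textbook substitute is Bernstein's inequality for subexponential variables. To reach it, one converts the subgaussian hypothesis into tail bounds, integrates these to obtain moments, centers the square, and sums the exponential series [5], [6]. The route can be shortened by taking the moment bounds directly from the moment generating function [3, Ch. 1] and applying the moment form of Bernstein's inequality [4, Theorem 2.10]. That combination is the closest relative of our proof.

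A second approach writes $e^{sw^2}$, for $s>0$, as a Gaussian average of linear exponentials [7]. Garivier and Pilliat [8] use it in a short analysis of dense matrices with $c=1$, adding a fourth-moment argument for the lower tail. When $c>1$, this average bounds deviations above $c\|x\|_2^2$ rather than above $\|x\|_2^2$, so a further argument is needed.

Finally, both theorems of [1] follow, up to constants, from the Hanson–Wright inequality [9]. Ziemann [10] gives an elementary proof of that inequality, whose diagonal part contains the same passage from $w$ to $w^2$. Skórski [11] obtains sharp Bernstein parameters for $c=1$ by a longer argument.

## III. Main Concentration of Measure Inequalities

We take $x\ne0$ throughout, since there is no deviation when $x=0$.

### A. Distinct Block Diagonal (DBD) Matrices

We record the block energies and the measurement counts in

$$
\gamma=\gamma(x):=\big[\|x_1\|_2^2\ \cdots\ \|x_J\|_2^2\big]^T,\qquad \mathbf{M}:=\operatorname{diag}(M_1,\dots,M_J),
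$$

so that $\|\gamma\|_1=\|x\|_2^2$.

**Theorem III.1.** *Let $x\in\mathbb{R}^{NJ}$ be nonzero, let $c\ge1$, and let $M_1,\dots,M_J$ be positive integers. Let $\Phi$ be as in (1), with all entries of all blocks independent. Assume that each entry of $\Phi_j$ is subgaussian with variance $1/M_j$ and Gaussian standard at most $\sqrt{c/M_j}$. Then, for every $\epsilon\ge0$,*

$$
P\Big(\big|\|\Phi x\|_2^2-\|x\|_2^2\big|>\epsilon\|x\|_2^2\Big)
\le2\exp\left(-\min\left\{\frac{\epsilon^2\|\gamma\|_1^2}{60c^2\|\mathbf{M}^{-1/2}\gamma\|_2^2},\ \frac{\epsilon\|\gamma\|_1}{12c\|\mathbf{M}^{-1}\gamma\|_\infty}\right\}\right). \tag{3}
$$

*Proof:* See Appendix A.

To recover [1, Theorem III.1], weaken (3) by replacing 60 with 256 and 12 with 16. The first term in the minimum is then the smaller one precisely when

$$
\epsilon\le\frac{16c\|\mathbf{M}^{-1/2}\gamma\|_2^2}{\|\mathbf{M}^{-1}\gamma\|_\infty\|\gamma\|_1},
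$$

which gives the two cases stated there. The proof applies unchanged to signal blocks of unequal lengths.

### B. Repeated Block Diagonal (RBD) Matrices

For repeated blocks, the role of $\gamma$ is played by the vector $\lambda=[\lambda_1\ \cdots\ \lambda_N]^T$ of eigenvalues of the positive semidefinite matrix

$$
A:=\sum_{j=1}^Jx_jx_j^T.
$$

**Theorem III.2.** *Let $x\in\mathbb{R}^{NJ}$ be nonzero. Let $\widetilde\Phi$ be an $M\times N$ matrix with i.i.d. centered Gaussian entries of variance $1/M$, and let $\Phi$ be as in (1) with every block equal to $\widetilde\Phi$. Then, for every $\epsilon\ge0$,*

$$
P\Big(\big|\|\Phi x\|_2^2-\|x\|_2^2\big|>\epsilon\|x\|_2^2\Big)
\le2\exp\left(-M\min\left\{\frac{\epsilon^2\|\lambda\|_1^2}{60\|\lambda\|_2^2},\ \frac{\epsilon\|\lambda\|_1}{12\|\lambda\|_\infty}\right\}\right). \tag{4}
$$

*Proof:* See Appendix B.

The same weakening of constants gives [1, Theorem III.2], whose two cases meet at $\epsilon=16\|\lambda\|_2^2/(\|\lambda\|_\infty\|\lambda\|_1)$.

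### C. Comparison with Earlier Proofs

Our proof shares with the self-contained arguments of Section II-B the use of independence followed by Markov's inequality. They differ in how they estimate $\mathbf{E}e^{s(w^2-\mathbf{E}w^2)}$. Table I lists what each needs for this step, starting from Definition II.1.

| Route | Ingredients | Covers $c>1$ |
|---|---|---|
| Tails and moments [5], [6] | Tail bound, tail integration, Gamma function estimate, centering, geometric series | Yes |
| Direct moments [3], [4] | Optimized bound of a power by an exponential, Stirling-type estimate, geometric series | Yes |
| Gaussian averaging [7], [8] | Gaussian integral, chi-squared transform, separate fourth-moment bound for the lower tail | Not as given |
| Centered moments [10] | Quoted moment bounds, binomial expansion, resummation, geometric series | Yes |
| This paper | $(2k)!\le(2k)^k\,k!$, geometric series | Yes |

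TABLE I. *Ingredients used to pass from a subgaussian variable to its square.*

Several ideas in our proof are borrowed. Bounding moments by a moment generating function is classical [3]. Keeping the linear term of the exponential series and then using $1+z\le e^z$ comes from the standard proof of Bernstein's inequality [4]. The rotation in Appendix B is the one used in [1].

The simplification is to compare the $k$th term of $e^{w^2}$ with a single term of $\cosh(\sqrt{2k}\,w)$. With this choice the factorials cancel, and the intermediate estimates in Table I become unnecessary. We have not seen the argument arranged in this way, although (2) is elementary enough that it may be folklore. We do not claim the best constants: the scalar estimate in [10] has better ones than Lemma A.1, and [11] is sharper when $c=1$.

## IV. Conclusion

The concentration inequalities of [1] for subgaussian DBD matrices and Gaussian RBD matrices follow, with smaller constants, from a termwise comparison of two power series and Markov's inequality. The RBD bound is the special case of the DBD bound in which the signal blocks have length one and energies $\lambda_n$. The applications developed in [1] can use (3) and (4) in place of the original bounds.

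## Appendix A
## Proof of Theorem III.1

We begin with the estimate for a single measurement.

**Lemma A.1.** *If $w$ is subgaussian with $\tau(w)\le1$, and $|s|\le1/6$, then $\mathbf{E}e^{s(w^2-\mathbf{E}w^2)}\le e^{15s^2}$.*

*Proof of Lemma A.1:* For $k\ge1$ we have $(2k)!/k!=(k+1)\cdots(2k)\le(2k)^k$. Hence

$$
\frac{w^{2k}}{k!}\le\frac{(\sqrt{2k}\,w)^{2k}}{(2k)!}\le\cosh\big(\sqrt{2k}\,w\big),
$$

because the middle expression is one of the nonnegative terms in the series for the right side. Inserting this into the series for $e^{sw^2}$ proves (2). Definition II.1 gives $\mathbf{E}\cosh(\sqrt{2k}\,w)\le e^k$. Taking expectations in (2), and using $e|s|<1/2$ and $2e^2<15$, we obtain

$$
\mathbf{E}e^{sw^2}\le1+s\,\mathbf{E}w^2+\sum_{k\ge2}(e|s|)^k\le1+s\,\mathbf{E}w^2+15s^2\le e^{s\mathbf{E}w^2+15s^2}.\qquad\blacksquare
$$

*Proof of Theorem III.1:* Blocks with $x_j=0$ contribute nothing, so we omit them. Put $v_j=c\gamma_j/M_j$. The measurements $y_j(i)=\sum_n[\Phi_j]_{i,n}x_j(n)$ are independent. Since the entries of each row are independent and centered,

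$$
\mathbf{E}y_j(i)^2=\frac{\gamma_j}{M_j},\qquad
\mathbf{E}e^{\theta y_j(i)}\le\prod_ne^{c\theta^2x_j(n)^2/(2M_j)}=e^{v_j\theta^2/2}.
$$

Thus $D:=\|\Phi x\|_2^2-\|x\|_2^2=\sum_{j,i}\big(y_j(i)^2-\mathbf{E}y_j(i)^2\big)$. Set

$$
V=\sum_jM_jv_j^2=c^2\|\mathbf{M}^{-1/2}\gamma\|_2^2,\qquad v=\max_jv_j=c\|\mathbf{M}^{-1}\gamma\|_\infty .
$$

For $0\le t\le1/(6v)$, apply Lemma A.1 with $w=y_j(i)/\sqrt{v_j}$ and $s=\pm tv_j$. Multiplying over $j$ and $i$ gives $\mathbf{E}e^{\pm tD}\le e^{15t^2V}$.

Given $u\ge0$, choose $t=\min\{u/(30V),\,1/(6v)\}$, so that $15t^2V\le tu/2$. Markov's inequality yields

$$
P(|D|>u)\le2e^{15t^2V-tu}\le2e^{-tu/2}=2\exp\left(-\min\left\{\frac{u^2}{60V},\frac{u}{12v}\right\}\right).
$$

Taking $u=\epsilon\|\gamma\|_1$ gives (3). $\blacksquare$

## Appendix B
## Proof of Theorem III.2

*Proof:* Write $A=\sum_n\lambda_nq_nq_n^T$ with $q_1,\dots,q_N$ orthonormal. Then

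$$
\|\Phi x\|_2^2=\operatorname{Tr}\big(\widetilde\Phi A\widetilde\Phi^T\big)=\sum_{n=1}^N\big\|(\widetilde\Phi q_n)\sqrt{\lambda_n}\big\|_2^2,
\qquad \|x\|_2^2=\operatorname{Tr}A=\sum_{n=1}^N\lambda_n .
$$

By rotation invariance, the $M\times1$ matrices $\widetilde\Phi q_n$ are independent and have i.i.d. centered Gaussian entries of variance $1/M$. They are therefore the blocks of a DBD matrix, here applied to the signal $[\sqrt{\lambda_1}\ \cdots\ \sqrt{\lambda_N}]^T$ with blocks of length one. Theorem III.1 with $\gamma=\lambda$, $\mathbf{M}=MI$, and $c=1$ gives (4). $\blacksquare$
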